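# A short proof of stability and error bounds for sequential Monte Carlo samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteley showed that tempered sequential Monte Carlo samplers on non-compact spaces forget their initial distribution exponentially fast, and that their $\mathbb L_p$ error is bounded uniformly in the number of steps. This paper gives a short, self-contained proof of those results. Stability follows from one inclusion between convex sets of measures, without a coupled chain or an appeal to an ergodic theorem. The error bound for the sampler then follows from one linear identity. The argument also removes the original restriction on the initial temperature.

## 1 Introduction

A sequential Monte Carlo (SMC) sampler [7] carries $N$ particles through $n$ intermediate distributions towards a target. One would like its error not to accumulate with $n$. The classical bounds of this kind [6] need mixing conditions that fail for Metropolis kernels on unbounded spaces. Whiteley [16] obtained such bounds under drift and minorization conditions instead. The purpose here is to prove his theorems by a more direct route.

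### 1.1 A motivating example

Let $\pi\propto e^{-U}$ be a density, and write $\pi_\gamma\propto e^{-\gamma U}$. Fix inverse temperatures $0<\underline\gamma=\gamma_0\le\dots\le\gamma_n=1$. The sampler starts with $N$ independent draws from a distribution $\mu$. At step $k$ it resamples with weights $e^{-(\gamma_k-\gamma_{k-1})U}$, and moves each particle with a Metropolis kernel for $\pi_{\gamma_k}$. The final empirical measure $\eta_n^N$ estimates $\pi$. The aim is to prove, for a class of unbounded functions $f$, that

$$
\mathbb E\big[|\eta^N_n(f)-\pi(f)|^p\big]^{1/p}\le C\Big(N^{-1/2}+\rho^n\,\mathbb I[\mu\ne\pi_{\underline\gamma}]\Big),
$$

where $C$ and $\rho<1$ do not depend on $n$ or $N$.

### 1.2 Summary of results

Theorems 1, 2 and 3 below correspond to the theorems with the same numbers in the arXiv version of [16].

- Theorem 1 is exponential stability of a general Feynman–Kac model.
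- Theorem 2 bounds the particle error for such a model, under moment conditions on the particles.
- Theorem 3 is the bound for the sampler above. It is proved for every $\underline\gamma>0$ and every non-decreasing schedule, whereas [16] needs $\underline\gamma$ close enough to $1$ and a Lipschitz schedule.

The printed statements of Theorems 2 and 3 in [16] need small corrections, which are explained where the theorems appear.

All three results rest on Proposition 1. Its proof exhibits bounded convex sets of measures $\mathcal M_k$, measures $\omega_k$ and a constant $\theta<1$ for which the unnormalised one-step kernel $Q_k$ satisfies

$$
\mathcal M_{k-1}Q_k\subset(1-\theta)\,\omega_k+\theta\,\mathcal M_k .
$$

Differences of measures therefore shrink by the factor $\theta$ at each step. Theorem 3 is deduced directly from this, without Theorems 1 and 2. Apart from textbook facts, the only result quoted without proof is the Marcinkiewicz–Zygmund inequality.

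### 1.3 Existing work

In [16] the model is transformed into an inhomogeneous Markov chain. Bivariate drift and minorization conditions are built for that chain, and the coupling bounds of Douc, Moulines and Rosenthal [10] are applied.

Later treatments of positive semigroups [2, 9] keep the transformation but replace coupling by contraction in a weighted norm, in the manner of Hairer and Mattingly [11]. The shortest proofs of that contraction known to me are those of Cañizo and Mischler [3]. They distinguish measures with small and large moments, and combine the two cases through a tuned norm or a $2\times2$ linear recursion. Proposition 1 needs no transformed chain, auxiliary norm or case distinction.

Its ingredients have precedents. Subtracting a common component is Doeblin's argument. Keeping the remainder in a fixed class is familiar from expanding maps; see Korepanov, Kosloff and Melbourne [13]. Measures with a bounded ratio of two moments are central in Champagnat and Villemonais [4]. The use of Markov's inequality is as in [3, Lemma 3.1].

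For the particles, [16] uses a nonlinear telescoping sum, with a random test function and a random denominator in every term. I follow that method for Theorem 2. For Theorem 3 I use the standard decomposition of the unnormalised particle measure [6], applied to sequential MCMC by Schweizer [15]. It has deterministic test functions and leaves a single denominator. The monotonicity argument in Proposition 2 comes from [16].

Del Moral, Gerber and Jasra [8] recently proved time-uniform $N^{-1/2}$ bounds on non-compact spaces, controlling denominators by localising the particles. Their models are time-homogeneous and have transition densities, which excludes Metropolis kernels. Le Fay, Chopin and Vihola [14] give finite-sample bounds for samplers whose mutation steps are run long enough to mix.

Section 2 fixes notation, Section 3 proves stability, and Sections 4 and 5 treat the particles. The appendix supplies the Metropolis drift estimate that [16] quotes from the literature, and two details concerning the statements in [16].

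## 2 Definitions

Let $\mathsf X$ be a measurable space. For $W\ge1$, a function $f$ and a signed measure $\sigma$, put $\|f\|_W=\sup|f|/W$ and $\|\sigma\|_W=|\sigma|(W)$. The letter $C$ denotes a finite constant that may change from line to line. It never depends on $n$, $k$, $N$ or $f$.

### 2.1 Feynman–Kac models and associated semigroups

For each $n\ge1$ we are given Markov kernels $M_1,\dots,M_n$ and positive functions $G_0,\dots,G_{n-1}$. Their dependence on $n$ is suppressed. Assumptions carry the labels used in [16], whose (A2) is not needed.

**(A1)** The functions $G_k$ are bounded, uniformly in $n$ and $k$.

After dividing by the bound, we may assume $0<G_k\le1$. Set $G_n=1$ and

$$
Q_k(x,dy)=G_{k-1}(x)M_k(x,dy),\qquad Q_{k:n}=Q_{k+1}\cdots Q_n,\qquad h_k=Q_{k:n}1,
$$

with $Q_{n:n}$ the identity. Then

$$
h_{k-1}=Q_kh_k,\qquad 0<h_k\le G_k\le1 .
$$

For a probability measure $\eta$, define

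$$
\Phi_k(\eta)=\frac{\eta Q_k}{\eta(G_{k-1})},\qquad \Phi_{k:n}(\eta)=\frac{\eta Q_{k:n}}{\eta(h_k)} .
$$

Given an initial distribution $\mu$, put $\eta_0=\mu$ and $\eta_k=\Phi_k(\eta_{k-1})$.

The first bound in Theorem 1 concerns the Markov kernel

$$
P_k(x,\cdot)=Q_{k:n}(x,\cdot)/h_k(x).
$$

This is the product $S_{k+1}\cdots S_n$ of [16], where $S_k(x,dy)=Q_k(x,dy)h_k(y)/h_{k-1}(x)$. With $\eta^h=h_k\eta/\eta(h_k)$, we have $\Phi_{k:n}(\eta)=\eta^hP_k$.

### 2.2 Particle systems

Given the earlier generations, generation $k$ consists of $N$ independent draws from $\hat\eta_k$, and $\eta_k^N$ is its empirical measure. Here $\hat\eta_0=\mu$ and $\hat\eta_k=\Phi_k(\eta^N_{k-1})$. The sampling error at step $k$ is

$$
\mathcal E_k=\eta_k^N-\hat\eta_k .
$$

The Marcinkiewicz–Zygmund inequality [5, Section 10.3] states that $\mathbb E|\sum Y_i|^s\le c_s\,\mathbb E(\sum Y_i^2)^{s/2}$ for independent centred variables and $s>1$. Bound its right side by Minkowski's inequality if $s\ge2$, and by subadditivity of $t^{s/2}$ if $s<2$. Applied conditionally on the earlier generations, this gives

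$$
\|\mathcal E_k(\phi)\|_{\mathbb L_s}\le C_s\,N^{-\kappa(s)}\,\mathbb E\big[\hat\eta_k(|\phi|^s)\big]^{1/s},
\qquad \kappa(s)=\min\{\tfrac12,\,1-\tfrac1s\}. \tag{1}
$$

The function $\phi$ may depend on the earlier generations.

## 3 Stability of the deterministic measures

**(A3)** There are $V:\mathsf X\to[1,\infty)$, $\lambda\in[0,1)$ and $d_0\ge1$ with the following property. For each $d\ge d_0$ there are $\varepsilon_d\in(0,1]$, $b_d\in(0,\infty)$ and a probability measure $\nu_d$ with $\nu_d(V)<\infty$ such that, for all $n$ and $k$,

$$
M_kV\le\lambda V+b_d\mathbb I_{\mathsf C_d},\qquad M_k(x,\cdot)\ge\varepsilon_d\nu_d\quad\text{for }x\in\mathsf C_d:=\{V\le d\}.
$$

**(A4)** Every probability measure $\nu$ with $\nu(V)<\infty$ satisfies

$$
K(\nu):=\inf_{n\ge1}\ \min_{0\le k\le n}\nu(h_k)>0 .
$$

Write $V_k=G_kV/h_k$. This is the function $V_{n,k}$ of [16].

**Theorem 1.** *Assume (A1), (A3) and (A4), and let $\alpha\in(0,1]$. There are $\rho\in(\lambda,1)$ and $C<\infty$ such that, for all probability measures $\mu,\mu'$ and all $0\le k\le n$,*

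$$
\|\mu P_k-\mu'P_k\|_{V^\alpha}\le C\rho^{n-k}\big[\mu(V_k^\alpha)+\mu'(V_k^\alpha)\big], \tag{2}
$$

$$
\|\Phi_{k:n}(\mu)-\Phi_{k:n}(\mu')\|_{V^\alpha}\le C\rho^{n-k}\left[\frac{\mu(G_kV^\alpha)}{\mu(h_k)}+\frac{\mu'(G_kV^\alpha)}{\mu'(h_k)}\right]. \tag{3}
$$

The theorem will be read off from a linear estimate.

**Proposition 1.** *Assume (A1), (A3) and (A4). There are $\theta\in(\lambda,1)$ and $B<\infty$ such that, for all $0\le k\le n$ and every finite signed measure $\sigma$ with $\sigma(h_k)=0$,*

$$
\|\sigma Q_{k:n}\|_V\le2B\,\theta^{n-k}\,|\sigma|(G_kV).
$$

*Proof.* Write $\nu=\nu_{d_0}$. On $\mathsf C_{d_0}$ we have $M_kh_k\ge\varepsilon_{d_0}K(\nu)$. Hence $M_kV\le\lambda V+bM_kh_k$ everywhere, with $b=b_{d_0}/(\varepsilon_{d_0}K(\nu))$. Multiplying by $G_{k-1}$ gives

$$
Q_kV\le\lambda G_{k-1}V+b\,h_{k-1}. \tag{4}
$$

Choose $B\ge d_0+\nu(V)/K(\nu)$ so large that $\lambda+b/B<1$, and set

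$$
d=2B,\qquad \theta=\max\big\{\lambda+b/B,\ 1-\tfrac12\varepsilon_dK(\nu_d)\big\},\qquad \omega_k=\nu_d/\nu_d(h_k).
$$

Let $\mathcal M_k$ be the set of finite non-negative measures $m$ with

$$
m(h_k)=1,\qquad m(G_kV)\le B .
$$

Take $m\in\mathcal M_{k-1}$. Since $\mathbb I_{\mathsf C_d}\ge1-V/d$ and $G_{k-1}\ge h_{k-1}$, we have $m(G_{k-1}\mathbb I_{\mathsf C_d})\ge1-B/d=\frac12$. Therefore $mQ_k\ge\frac12\varepsilon_d\nu_d\ge(1-\theta)\omega_k$, and we can write

$$
mQ_k=(1-\theta)\,\omega_k+\theta\,m'\qquad\text{with }m'\ge0. \tag{5}
$$

Integrating $h_k$ in (5) gives $m'(h_k)=1$. Integrating $V$ and using (4) gives $\theta\,m'(V)\le\lambda B+b\le\theta B$. Thus $m'\in\mathcal M_k$.

By (5), $Q_k$ maps a difference of two elements of $\mathcal M_{k-1}$ to $\theta$ times a difference of two elements of $\mathcal M_k$. Elements of $\mathcal M_n$ have $V$-norm at most $B$. Hence

$$
\|(m^+-m^-)Q_{k:n}\|_V\le2B\theta^{n-k}\qquad\text{for all }m^+,m^-\in\mathcal M_k .
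$$

It remains to write $\sigma$ as such a difference. By scaling, assume $|\sigma|(G_kV)=1$. The positive and negative parts of $\sigma$ then have a common value $c=\sigma^\pm(h_k)\le1$. The measures

$$
m^\pm=\sigma^\pm+(1-c)\,\nu/\nu(h_k)
$$

belong to $\mathcal M_k$ by the choice of $B$, and their difference is $\sigma$. ∎

*Proof of Theorem 1.* Apply Proposition 1 to $\sigma=\delta_x/h_k(x)-\delta_y/h_k(y)$. It shows that $\tau=P_k(x,\cdot)-P_k(y,\cdot)$ satisfies $|\tau|(V)\le2B\theta^{n-k}[V_k(x)+V_k(y)]$. Also $|\tau|(1)\le2$. By Hölder's inequality,

$$
|\tau|(V^\alpha)\le|\tau|(1)^{1-\alpha}|\tau|(V)^\alpha\le2B^\alpha\theta^{\alpha(n-k)}\big[V_k^\alpha(x)+V_k^\alpha(y)\big].
$$

Integrating against $\mu(dx)\mu'(dy)$ proves (2), with $\rho=\theta^\alpha$. For (3), apply (2) to $\mu^h$ and $(\mu')^h$, and use

$$
h_kV_k^\alpha=h_k^{1-\alpha}G_k^\alpha V^\alpha\le G_kV^\alpha. \tag{6}
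$$

∎

### 3.1 Verifying assumption (A4)

The following is the Jensen argument of [16], with unequal steps allowed.

**Lemma 1.** *Assume (A1) and (A3). Suppose $-\log G_k\le c_kV$, where the constants $c_k\ge0$ satisfy $\sum_{k<n}c_k\le c$ for all $n$. Then (A4) holds.*

*Proof.* Run the Markov chain with kernels $M_j$ from $X_k\sim\nu$. The drift inequality gives $\mathbb EV(X_j)\le A:=\nu(V)+b_{d_0}/(1-\lambda)$. By Jensen's inequality, $\nu(h_k)=\mathbb E\prod_{j=k}^{n-1}G_j(X_j)\ge e^{-cA}$. ∎

## 4 $\mathbb L_p$ error bounds for the particle measures

**Theorem 2.** *Assume (A1), (A3) and (A4). Let $1\le p<q<\infty$, $1/r=1/p-1/q$ and $0<\alpha\le1/q$. Suppose that*

$$
\sup_{N,n\ge1}\ \max_{1\le k\le n}\mathbb E\big[\eta_k^N(h_k)^{-r}+\eta_k^N(V^{\alpha q})\big]<\infty. \tag{7}
$$

*Then, for all $n$, $N$ and $f$,*

$$
\|\eta_n^N(f)-\eta_n(f)\|_{\mathbb L_p}\le C\|f\|_{V^\alpha}N^{-\kappa(q)} .
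$$

In the notation of [16], $q=tp$ and $r=(1+s)p$. The statement there differs in three ways.

- It includes the condition $(1+s)p\le1$, which cannot hold for $s>0$ and $p\ge1$. That condition is dropped here.
- It allows $\alpha=0$, although its proof uses Theorem 1 and so needs $\alpha>0$.
- It gives the rate as $N^{-1/2}$, although its proof yields $N^{-\kappa(q)}$. These agree for $q\ge2$. For $q<2$ the rate $N^{-1/2}$ can fail (Section 6.3).

*Proof.* Assume $|f|\le V^\alpha$, and put $w=V^{\alpha q}$. For a probability measure $\eta$, let

$$
u_k^\eta=h_k\,\big[P_kf-\Phi_{k:n}(\eta)(f)\big],\qquad\text{so that }\eta(u_k^\eta)=0 .
$$

Apply (2) to $\delta_x$ and $\eta^h$, and raise the result to the power $q$. Jensen's inequality and (6), with exponent $\alpha q\le1$, give

$$
|u_k^\eta|^q\le h_k\,|u_k^\eta/h_k|^q\le C\rho^{q(n-k)}\Big[w+h_k\,\frac{\eta(w)}{\eta(h_k)}\Big]. \tag{8}
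$$

In particular, $\eta(|u_k^\eta|^q)\le C\rho^{q(n-k)}\eta(w)$.

The error telescopes as $\eta_n^N(f)-\eta_n(f)=\sum_{k=0}^nD_k$, where

$$
D_k=\Phi_{k:n}(\eta_k^N)(f)-\Phi_{k:n}(\hat\eta_k)(f)=\frac{\mathcal E_k(u_k^{\hat\eta_k})}{\eta_k^N(h_k)} .
$$

Since $\mathbb E\hat\eta_k(w)=\mathbb E\eta_k^N(w)$, Hölder's inequality, (1) and (7) give $\|D_k\|_{\mathbb L_p}\le C\rho^{n-k}N^{-\kappa(q)}$ for $k\ge1$. The same bound holds for $D_0$ if (7) includes $k=0$, as [16] tacitly assumes. Section 6.2 shows that $\|D_0\|_{\mathbb L_p}\le CN^{-\kappa(q)}$ without that assumption. Summing over $k$ completes the proof. ∎

## 5 Application

Let $\mathsf X=\mathbb R^\ell$ and $\hat x=x/|x|$. The setting is as follows.

- The target density $\pi$ is positive, bounded and continuously differentiable. The function $U=-\log(\pi/\sup\pi)\ge0$ satisfies
$$
\lim_{|x|\to\infty}\hat x\cdot\nabla U(x)=\infty,\qquad \liminf_{|x|\to\infty}\frac{\hat x\cdot\nabla U(x)}{|\nabla U(x)|}>0. \tag{9}
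$$
In particular, $U(x)/|x|\to\infty$.
- The increment density $g$ is symmetric and bounded away from zero on each ball.
- The schedule $\underline\gamma=\gamma_0\le\dots\le\gamma_n=1$ is arbitrary, with $\underline\gamma\in(0,1]$ fixed. Put $\Delta_k=\gamma_{k+1}-\gamma_k$.
- The potentials are $G_k=e^{-\Delta_kU}$, and $M_k$ is the random walk Metropolis kernel for $\pi_{\gamma_k}$ with increment density $g$.

With $\gamma_k=\gamma(k/n)$ this is the model of [16]. Constant factors in the potentials do not affect the particles.

**Theorem 3.** *Let $\beta\in(0,1)$ and $V=e^{\beta\underline\gamma U}$, and suppose $\mu(V)<\infty$. Let $1\le p<q<\infty$ and $0\le\alpha\le1/q$. There are $C<\infty$ and $\rho<1$, independent of the schedule, such that for all $n$, $N$ and $f$,*

$$
\|\eta_n^N(f)-\pi(f)\|_{\mathbb L_p}\le C\|f\|_{V^\alpha}\Big(N^{-\kappa(q)}+\rho^n\,\mathbb I[\mu\ne\pi_{\underline\gamma}]\Big).
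$$

Theorem 3 of [16] asserts this bound with rate $N^{-1/2}$ for some $\beta$. It assumes $\alpha tp\le1$, where $t=(1+s)/s$, and $(1+s)p(1-\underline\gamma)<\underline\gamma$. The condition $\mu(V)<\infty$ is unstated there, but is used in the proof. That theorem follows from the one above, even without the restriction on $\underline\gamma$.

- If $tp\ge2$, take $q=tp$. Every $\beta$ with $\mu(V)<\infty$ works.
- If $tp<2$, take $q=2$ and exponent $\alpha/2$. This gives the asserted bound with $\beta/2$ in place of $\beta$. With $\beta$ unchanged, the choice $q=tp$ gives the rate that the calculation in [16] yields.

Before the proof, we check the assumptions.

**Proposition 2.** *For each $a\in(0,\underline\gamma)$, assumptions (A1), (A3) and (A4) hold with drift function $W=e^{aU}$ and with constants independent of the schedule. Moreover, with the corresponding $\lambda$ and $b=b_{d_0}$,*

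$$
\Phi_k(\eta)(W)\le\lambda\,\eta(W)+b\qquad\text{whenever }\eta(W)<\infty. \tag{10}
$$

*Proof.* (A1) is clear. By Lemma 2 in the appendix, $M_kW\le2W$ everywhere and $M_kW\le\lambda W$ outside a ball, for some $\lambda<1$. Choose $d_0$ so that $\mathsf C_{d_0}$ contains this ball. The drift inequality then holds with $b_d=2d_0$.

Each $\mathsf C_d$ is compact. A proposed move between two of its points has proposal density bounded below, and is accepted with probability at least $d^{-1/a}$. So the minorization holds with $\nu_d$ uniform on $\mathsf C_d$. Lemma 1 gives (A4), because $-\log G_k\le\Delta_kW/a$ and $\sum\Delta_k\le1$.

Finally, $[G_{k-1}(x)-G_{k-1}(y)][W(x)-W(y)]\le0$ for all $x,y$. Integrating against $\eta\otimes\eta$ gives $\eta(G_{k-1}W)\le\eta(G_{k-1})\eta(W)$. Together with the drift inequality, this proves (10). ∎

*Proof of Theorem 3.* Since $\alpha\le1/q$, we may assume $|f|\le V^{1/q}$. Write $R=\eta_n^N(f)-\pi(f)$.

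By (10), $\mathbb E\eta_k^N(V)=\mathbb E\hat\eta_k(V)\le\mu(V)+b/(1-\lambda)$. Hence $\|R\|_{\mathbb L_q}\le C$. Also, by (1), every deterministic $\phi$ and every $s>1$ satisfy

$$
\|\mathcal E_k(\phi)\|_{\mathbb L_s}\le C_s\|\phi\|_{V^{1/s}}N^{-\kappa(s)}. \tag{11}
$$

*The linear identity.* Put $u_k=Q_{k:n}(f-\pi(f))$ and $m_k(dx)=e^{-\gamma_kU(x)}dx/\int e^{-U}$. Since $M_k$ preserves $m_k$, we have $m_{k-1}Q_k=m_k$. Thus $m_kQ_{k:n}=\pi$, and so

$$
m_k(h_k)=1,\qquad m_k(u_k)=0,\qquad u_k(x)=\big(\delta_x-h_k(x)m_k\big)Q_{k:n}f .
$$

Apply Proposition 1, with drift function $V^{1/q}$, to $\sigma=\delta_x-h_k(x)m_k$. Since $m_k(V^{1/q})\le m_0(V^{1/q})<\infty$, there is $\rho<1$ with

$$
|u_k|\le C\rho^{n-k}V^{1/q}. \tag{12}
$$

Let $\Gamma_k=\prod_{j<k}\eta_j^N(G_j)\in(0,1]$. By the definition of $\hat\eta_k$, we have $\Gamma_k\hat\eta_k(u_k)=\Gamma_{k-1}\eta_{k-1}^N(u_{k-1})$. Telescoping gives

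$$
\Gamma_nR=\mu(u_0)+\sum_{k=0}^n\Gamma_k\,\mathcal E_k(u_k).
$$

The first term is at most $C\rho^n$ in absolute value. It vanishes if $\mu=\pi_{\underline\gamma}$, which is proportional to $m_0$. By (11) and (12),

$$
\|\Gamma_nR\|_{\mathbb L_q}\le C\Big(N^{-\kappa(q)}+\rho^n\,\mathbb I[\mu\ne\pi_{\underline\gamma}]\Big). \tag{13}
$$

*Removing $\Gamma_n$.* Choose $r\ge2$ with $1/q+1/r\le1/p$, and let $W=V^{1/r}$. By (10), $\eta_k^N(W)\le\lambda\eta_{k-1}^N(W)+b+\mathcal E_k(W)$. Iterating,

$$
\eta_k^N(W)\le C+\sum_{j\le k}\lambda^{k-j}|\mathcal E_j(W)| .
$$

Jensen's inequality and the bound $U\le CW$ now give

$$
-\log\Gamma_n\le\sum_{k<n}\Delta_k\,\eta_k^N(U)\le C(1+Y),\qquad Y:=\sum_{k<n}\Delta_k\sum_{j\le k}\lambda^{k-j}|\mathcal E_j(W)| .
$$

By (11), $\|Y\|_{\mathbb L_r}\le CN^{-1/2}$. Either $Y\ge1$, or $\Gamma_n$ is bounded below by a positive constant. In both cases $1\le C\Gamma_n+Y$. Multiplying by $|R|$ and applying Hölder's inequality,

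$$
\|R\|_{\mathbb L_p}\le C\|\Gamma_nR\|_{\mathbb L_q}+\|Y\|_{\mathbb L_r}\|R\|_{\mathbb L_q}.
$$

The first term is bounded by (13), and the second is at most $CN^{-1/2}$. ∎

## 6 Appendix

### 6.1 Drift for the Metropolis kernels

The next lemma is due in substance to Jarner and Hansen [12], with the comparison of temperatures from [1]. It is quoted from those papers in [16]. A proof along their lines is included to keep the argument self-contained.

**Lemma 2.** *In the setting of Section 5, let $0<a<\underline\gamma$ and $W=e^{aU}$. Then $M_kW\le2W$. Moreover, $M_kW\le\lambda W$ outside a ball, where the ball and $\lambda<1$ do not depend on $n$, $k$ or the schedule.*

*Proof.* Let $T=U(x+y)-U(x)$, where $y$ has density $g$. Then

$$
\frac{M_kW(x)}{W(x)}-1=\mathbb E\big[(1\wedge e^{-\gamma_kT})(e^{aT}-1)\big]\le\mathbb E\,\psi(T),
$$

where $\psi(t)=(1\wedge e^{-\underline\gamma t})(e^{at}-1)$. We have $|\psi|\le1$, which proves the first claim. Also $\psi(+\infty)=0$ and $\psi(-\infty)=-1$. It therefore suffices to show, as $|x|\to\infty$, that $|T|\to\infty$ in probability and that $\liminf\mathbb P(T\le0)>0$.

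Fix $A,L>0$. By (9), the radial derivative of $U$ on the ball of radius $A$ about $x$ is at least some $c(x)\to\infty$. So the set of $z$ in this ball with $|U(z)-U(x)|\le L$ meets each ray from the origin in length at most $2L/c(x)$. The ball subtends a solid angle $O(|x|^{1-\ell})$. In polar coordinates, the set therefore has volume $O(1/c(x))\to0$. Since $g$ is integrable and $A$ is arbitrary, $\mathbb P(|T|\le L)\to0$.

By (9) again, there is $\delta>0$ with $\hat z\cdot\nabla U(z)\ge2\delta|\nabla U(z)|$ for large $|z|$. Suppose $|y+\hat x|\le\delta$ and $|x|$ is large. Every $z$ on the segment from $x$ to $x+y$ then satisfies $|y+\hat z|\le2\delta$, so

$$
y\cdot\nabla U(z)\le2\delta|\nabla U(z)|-\hat z\cdot\nabla U(z)\le0 .
$$

Hence $T\le0$. Finally, $\mathbb P(|y+\hat x|\le\delta)$ is bounded below, because $g$ is bounded below on balls. ∎

### 6.2 The initial generation in Theorem 2

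We bound $D_0$ using (7) only for $k\ge1$. Taking $N=k=1$ in (7) gives $\mu M_1(w)\le C$. Applying (A4) to $\mu$ conditioned on a sublevel set of $V$ gives $\mu(h_0)\ge1/C$. Hence $\eta_1(w)/\eta_1(h_1)=\mu Q_1(w)/\mu(h_0)\le C$.

By (8), the function $u=u_1^{\eta_1}$ satisfies $|u|^q\le h_1|u/h_1|^q\le Cw$. Thus $\mu(|Q_1u|^q)\le C$. Also $\mu(Q_1u)=0$ and

$$
D_0=\frac{\hat\eta_1(u)}{\hat\eta_1(h_1)}=\frac{\eta_0^N(Q_1u)}{\eta_0^N(h_0)} .
$$

By Jensen's inequality, the first expression gives $|D_0|^q\le C\hat\eta_1(w)/\hat\eta_1(h_1)$. Conditional Jensen gives $\mathbb E\hat\eta_1(h_1)^{-r}\le\mathbb E\eta_1^N(h_1)^{-r}$. So (7) and Hölder's inequality yield $\|D_0\|_{\mathbb L_{p'}}\le C$, where $1/p'=1/q+1/(qr)<1/p$.

The second expression rearranges to

$$
\mu(h_0)D_0=\mathcal E_0(Q_1u)-\mathcal E_0(h_0)D_0 .
$$

By (1), $\|\mathcal E_0(Q_1u)\|_{\mathbb L_q}\le CN^{-\kappa(q)}$. Since $h_0\le1$, we also have $\|\mathcal E_0(h_0)\|_{\mathbb L_s}\le C_sN^{-1/2}$ for every finite $s$. Hölder's inequality now gives $\|D_0\|_{\mathbb L_p}\le CN^{-\kappa(q)}$.

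### 6.3 The rate when $q<2$

Take $\underline\gamma=1$, and let $\mu=\pi$ be the standard normal distribution on $\mathbb R$. Choose $\alpha,\beta<1$ with $\alpha\beta>2/3$, and put $p=1$, $q=1/\alpha$ and $f=V^\alpha=e^{\alpha\beta x^2/2}$. The hypotheses of Theorems 2 and 3 hold, and each particle has law $\pi$.

Let $c=\pi(f)$. The map $t\mapsto(t-c)_+$ is superadditive on $[0,\infty)$, so

$$
\mathbb E|\eta_n^N(f)-c|\ge\pi\big((f-Nc)_+\big)\ge Nc\,\pi(f>2Nc)=N^{1-1/(\alpha\beta)+o(1)} .
$$

The exponent exceeds $-1/2$. Thus $\kappa(q)$ cannot be replaced by $1/2$ for all $q<2$ in either theorem.

## References

1. C. Andrieu, L. A. Breyer and A. Doucet. Convergence of simulated annealing using Foster–Lyapunov criteria. *J. Appl. Probab.* 38, 2001.
2. V. Bansaye, B. Cloez, P. Gabriel and A. Marguet. A non-conservative Harris ergodic theorem. arXiv:1903.03946.
3. J. A. Cañizo and S. Mischler. Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650.
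4. N. Champagnat and D. Villemonais. General criteria for the study of quasi-stationarity. arXiv:1712.08092.
5. Y. S. Chow and H. Teicher. *Probability Theory: Independence, Interchangeability, Martingales*, third edition. Springer, 1997.
6. P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.
7. P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *J. R. Stat. Soc. B* 68, 2006.
8. P. Del Moral, M. Gerber and A. Jasra. A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.
9. P. Del Moral, E. Horton and A. Jasra. On the stability of positive semigroups. arXiv:2112.03751.
10. R. Douc, E. Moulines and J. S. Rosenthal. Quantitative bounds on convergence of time-inhomogeneous Markov chains. *Ann. Appl. Probab.* 14, 2004.
11. M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. arXiv:0810.2777.
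12. S. F. Jarner and E. Hansen. Geometric ergodicity of Metropolis algorithms. *Stochastic Process. Appl.* 85, 2000.
13. A. Korepanov, Z. Kosloff and I. Melbourne. Explicit coupling argument for nonuniformly hyperbolic transformations. arXiv:1602.03795.
14. Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.
15. N. Schweizer. Non-asymptotic error bounds for sequential MCMC methods in multimodal settings. arXiv:1205.6733.
16. N. Whiteley. Sequential Monte Carlo samplers: error bounds and insensitivity to initial conditions. *Stoch. Anal. Appl.* 30, 2012. arXiv:1103.3970.
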